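\documentclass[preprint,aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Ground State Energy of Acyclic 3-SAT in a Uniform Transverse Field Is StoqMA-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 3-SAT formula without cycles is always satisfiable, and its classical thermodynamics follows from one effective field per edge. We show that, in the worst case, a uniform transverse field $\Gamma$ destroys this simplicity. For every fixed rational $\Gamma>0$ and every $0<\alpha<1$, estimating the ground state energy of an unweighted acyclic formula with $N$ variables to accuracy $N^{1-\alpha}$ is StoqMA-complete, hence NP-hard. The same holds for the coefficient of $\Gamma$ in the small-field expansion. In these instances a variable may occur in polynomially many clauses. For the coefficient of $\Gamma$, seven occurrences suffice if two-variable clauses are also admitted. Without complexity assumptions, we show that the worst-case bond dimension needed to reach an energy error $\varepsilon\Gamma$ per spin lies between $\exp(\varepsilon^{-c})$ and $\exp(O(1/\varepsilon))$ as $\varepsilon\to0$ at fixed $\Gamma$, for a constant $c>0$.
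\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of random constraint satisfaction rests on the fact that trees are easy. A sparse random formula looks locally like a tree, and on a tree the influence of an entire branch on its root is described by one number, the effective field. The computational difficulty of the classical problem comes from the loops.

The quantum adiabatic algorithm \cite{farhi} leads one to study the Hamiltonian
\begin{equation}
H_\F(\Gamma)=2C_\F-\Gamma\sum_v X_v, \label{H}
\end{equation}
where $C_\F$ counts the violated clauses of a formula $\F$ and $X_v=\hat\sigma^x_v$ flips the variable $v$. Knysh and Smelyanskiy \cite{ks} carried the replica analysis of random 3-SAT over to this model. They remarked that an exact treatment of the term linear in $\Gamma$ would involve matrices of unbounded size, because the trees have unbounded depth. Their static approximation avoids this. It again represents a branch by one time-independent field, and it needs no matrix larger than $8\times8$.

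Later work replaced the effective field by richer objects: functions of the magnetization \cite{ks08}, distributions of imaginary-time paths \cite{lss,krsz}, operators on several spins \cite{qbp}, and bonds of a tree tensor network \cite{ttn}. Can some refinement of this kind be both efficient and accurate on every tree, as the classical effective field is?

We show that at zero temperature it cannot. An error of order $N/\log N$ is attainable in polynomial time simply by cutting the tree into pieces. An error $N^{1-\alpha}$ is already as hard to attain as the ground state energy of an arbitrary sign-problem-free (stoquastic) local Hamiltonian. This is true at each fixed $\Gamma$, and also for the term linear in $\Gamma$.

The closest earlier result is that of Bravyi and Hastings \cite{bh}, who proved StoqMA-completeness of the transverse-field Ising model on graphs of degree three. It was extended to antiferromagnetic couplings \cite{pm} and to vertex cover constraints \cite{prt}. These constructions use graphs with many loops and individually tuned coefficients. Hardness is also known on a line: QMA-completeness for particles with several levels \cite{agik} and recently for qubits \cite{qubitline}, and StoqMA-completeness for 19-level particles \cite{reg}. Those results use specially designed interactions between neighbors. In Eq.~(\ref{H}) on a tree, two parts of the system interact only through $\hat\sigma^z$ of a single spin, and there are no coefficients to tune. As far as we know, even NP-hardness was not known for this model, with or without weights.

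The proof rests on three observations. A violated clause that cannot be removed moves over the tree like a particle, and its zero-point energy can impose one linear equation on many distant spins. If the coefficients of the equation are chosen suitably, only prescribed triples of spins can flip at low order, and virtual flips of these triples generate arbitrary Ising couplings. Finally, all weights can be traded for subformulas hanging from the tree.

Section~\ref{sec:problem} defines the problem and states the results. Section~\ref{sec:review} collects the known facts that we use. In Sec.~\ref{sec:tree} we construct the hard formulas at fixed $\Gamma$, and in Sec.~\ref{sec:small} we treat the limit of small $\Gamma$. Section~\ref{sec:conclusion} discusses the scope of the results. One spectral computation is left to the Appendix.

\section{\label{sec:problem}Acyclic 3-SAT Problem}

Variables take the values $0$ and $1$, and the same symbol denotes a variable and the corresponding diagonal operator. In a \emph{3-SAT formula} every clause has exactly three distinct variables. A formula is \emph{acyclic} if its variable--clause incidence graph is a forest, and it is a \emph{tree formula} if this graph is a tree. An acyclic formula whose clauses have at least two variables is satisfiable: root each tree at a variable, and let each clause be satisfied by one of its children. The same argument shows that such a formula has fewer clauses than variables.

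We write $E_0(H)$ for the lowest eigenvalue of $H$. The \emph{solution graph} of $\F$ joins satisfying assignments that differ in one variable. Let $A_\F$ be its adjacency matrix and $\lambda(\F)$ the largest eigenvalue of $A_\F$. For a fixed satisfiable formula,
\begin{equation}
E_0(H_\F(\Gamma))=-\lambda(\F)\,\Gamma+O(\Gamma^2).
\end{equation}
At zero effective field, the matrices $\mathcal M_7$ and $\mathcal M_3$ of Ref.~\cite{ks} are $A_\F$ for a single clause with three and two variables. Two-variable clauses arise there when the third variable is frozen.

By \emph{estimating a quantity to accuracy} $N^{1-\alpha}$ we mean the following promise problem. The input is a formula with $N$ variables and rationals $a,b$ with $b-a\ge N^{1-\alpha}$. One must decide whether the quantity is at most $a$ or at least $b$.

\begin{theorem}\label{t1}
Fix a rational $\Gamma>0$ and $0<\alpha<1$. Estimating $E_0(H_\F(\Gamma))$ to accuracy $N^{1-\alpha}$ is StoqMA-complete for acyclic 3-SAT formulas.
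\end{theorem}

\begin{theorem}\label{t2}
Fix $0<\alpha<1$. Estimating $\lambda(\F)$ to accuracy $N^{1-\alpha}$ is StoqMA-complete for each of the following classes:
(a) acyclic formulas with clauses of two or three variables, in which each variable occurs at most seven times;
(b) acyclic 3-SAT formulas.
\end{theorem}

Deleting an edge of the incidence graph of a tree formula splits the variables into two sets. The \emph{bond dimension} of a pure state is its largest Schmidt rank over these splits. A tensor network on the incidence tree needs a bond at least this large to represent the state.

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ with the following property. For every fixed $\Gamma>0$ and all sufficiently small $\varepsilon>0$, there is a 3-SAT tree formula for which every state of energy at most $E_0+\varepsilon\Gamma N$ has bond dimension at least $\exp(\varepsilon^{-c})$.
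\end{theorem}

\section{\label{sec:review}Review of Known Results}

The theorems should be compared with what is obtained by cutting the tree into pieces. The argument is standard (cf.~\cite{bbt}).

\begin{proposition}\label{p1}
Let $\F$ be acyclic with clauses of two or three variables, and let $0<\varepsilon<1$. In time $2^{O(1/\varepsilon)}\mathrm{poly}(N)$ one can compute $E_0(H_\F(\Gamma))$ within $\varepsilon\Gamma N$ and $\lambda(\F)$ within $\varepsilon N$. For a tree formula, some state of bond dimension $2^{O(1/\varepsilon)}$ has energy at most $E_0+\varepsilon\Gamma N$.
\end{proposition}

\begin{proof}
Put $m=\lceil4/\varepsilon\rceil$. The forest has at most $2N$ nodes. Root each tree at a variable and work upward. Whenever the remaining subtree of a variable has more than $m$ nodes, mark this variable and remove the subtree. At most $\varepsilon N/2$ variables are marked. Deleting them from the original forest leaves pieces with at most $2m+1$ nodes, each adjacent to $O(m)$ marked variables.

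Dropping the flips of the marked variables changes $E_0$ by at most $\varepsilon\Gamma N/2$ and $\lambda$ by at most $\varepsilon N/2$. The marked variables are now classical. Diagonalize each piece for all values of its marked neighbors, and optimize over these values by dynamic programming on the forest. The optimal state is a product over pieces and marked variables, and the dropped flips have zero expectation in it. Deleting an edge splits at most one piece.
\end{proof}

The class StoqMA contains NP. We need two published facts about it. First, estimating the ground state energy of a local Hamiltonian to inverse polynomial accuracy is in StoqMA if its terms are polynomially bounded and have nonpositive off-diagonal elements \cite{bbt06}. Second, this problem is StoqMA-hard already for
\begin{equation}
H_I=\sum_{1\le i<j\le n}J_{ij}x_ix_j+\sum_i h_ix_i-\sum_i t_iX_{x_i},\qquad t_i\ge0, \label{HI}
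\end{equation}
with coefficients bounded by a polynomial in $n$ (Ref.~\cite{bh}, Corollary~2 and Eq.~(7)).

We use a variant of the notion of simulation in Ref.~\cite{bh}. We say that $H'$ \emph{simulates} $H$ with error $\delta$ through an isometry $W$ if there is a constant $E_*$ such that
\begin{equation}
\left|E_0(H'+K)-E_*-E_0(H+W^\dagger KW)\right|\le\delta \label{sim}
\end{equation}
for every Hermitian $K$ with $\|K\|\le1$. In each of our constructions $E_*$ can be computed to the required accuracy in polynomial time. Errors add under composition. Changing $H$ by $\delta'$ in norm adds at most $\delta'$ to the error, and changing $W$ by $\delta'$ adds at most $2\delta'$. Only Theorem~\ref{t3} requires $K\ne0$.

The next lemma is the usual tool for perturbative reductions \cite{kkr,bh}.

\begin{lemma}\label{l1}
Let $P\neq0$ be the projector on the kernel of $H_0$, let $Q=1-P$, and assume $H_0\ge Q$. Let $R$ be the inverse of $H_0$ on the range of $Q$, extended by zero. If $V$ is Hermitian and $\|V\|\le\Delta/4$, then $E=E_0(\Delta H_0+V)$ satisfies
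\begin{gather}
|E-E_0(PVP)|\le2\|V\|^2/\Delta, \label{first}\\
\left|E-E_0\!\left(PVP-\frac{PVRVP}{\Delta}+\frac{PVRVRVP}{\Delta^2}\right)\right|
\le\frac{\|PVP\|\,\|V\|^2}{\Delta^2}+\frac{10\|V\|^4}{\Delta^3}, \label{third}
\end{gather}
where the effective operators act on the range of $P$.
\end{lemma}

\begin{proof}
We have $|E|\le\|V\|$, so $B=Q(\Delta H_0+V-E)Q$ is at least $\Delta/2$ on the range of $Q$. The operator $\Delta H_0+V-E$ is nonnegative and singular, and hence so is its Schur complement. This means that
\begin{equation}
E=E_0(PVP-PVB^{-1}VP). \label{schur}
\end{equation}
Equation~(\ref{first}) follows. The Neumann series shows that $B^{-1}$ differs from $R/\Delta-R(V-E)R/\Delta^2$ by at most $8\|V\|^2/\Delta^3$. The term containing $E$ contributes at most $|E|\,\|V\|^2/\Delta^2$ to (\ref{schur}), and $|E|\le\|PVP\|+2\|V\|^2/\Delta$. This gives (\ref{third}).
\end{proof}

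Apply (\ref{first}) to $V+K$. If $W$ maps onto the kernel of $H_0$, we find that $\Delta H_0+V$ simulates $W^\dagger VW$ with error $2(\|V\|+1)^2/\Delta$ for large $\Delta$. We call this a \emph{first-order reduction}.

\section{\label{sec:tree}Quantum 3-SAT on a Tree}

The construction has a fixed number of steps, each of which introduces one large or small parameter. Constants in $O(\cdot)$ may depend on the fixed $\Gamma$. They may also depend polynomially on $1/\delta$ and on the size and coefficients of the Hamiltonian simulated at that step. They never depend on the new parameter. Each step therefore reaches any inverse polynomial accuracy at polynomial cost.

An operator ``on a set of configurations'' is understood to be compressed to their span. We call an operator \emph{simple} if it is a real affine function of the variables minus a nonnegative combination of single flips. The first three subsections prove the following statement.

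\begin{proposition}\label{p2}
Given $H_I$ and $\delta>0$, one can construct a tree formula $\F_0$ and a Hamiltonian
\begin{equation}
H_w=UC_{\F_0}+\sum_v h_v\,v-\sum_v t_vX_v,\qquad t_v>0, \label{Hw}
\end{equation}
that simulates $H_I$ with error $\delta$ through $\psi\mapsto\psi\otimes\Omega$, where $\Omega$ is a fixed state of the added variables. The clauses of $\F_0$ have two or three variables, and each variable occurs at most twice. The running time and the numbers $U$, $|h_v|$, $t_v$, $1/t_v$ are polynomial in $n$, $1/\delta$ and the largest coefficient of $H_I$. One may take $U$ larger without changing the $t_v$. One may also arrange that some edge separates a prescribed nonempty set of the $x_i$ from the other $x_i$.
\end{proposition}

By a small change of $H_I$ we may assume that all $t_i\ge\delta/(10n)$.

\subsection{Ising Couplings from Triple Flips}

We will twice use the fact that mutually exclusive virtual excitations produce a convex energy.

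\begin{lemma}\label{l2}
Let $H$ be a Hamiltonian on a finite set of configurations $x$. For each $x$ let $\mathcal B_x$ be a subspace of a common auxiliary space, containing a fixed unit vector $|0\rangle$, and put $Q=1-|0\rangle\langle0|$. Let $D_x,T_x$ be Hermitian operators on $\mathcal B_x$ with $D_x|0\rangle=0$, $D_x\ge Q$ and $\|T_x\|=O(\theta)$. Suppose that $\phi_x=T_x|0\rangle$ satisfies
\begin{gather}
D_x\phi_x=\phi_x,\qquad\langle\phi_x|T_x|\phi_x\rangle=0,\qquad\|QT_x\phi_x\|=O(\theta^3),\nonumber\\
\|\phi_x\|^2=\theta^2f(x)+\theta^4g(x),\qquad f,g=O(1).
\end{gather}
Then for small $\theta$ the operator
\begin{equation}
\theta^{-4}\bigoplus_x(D_x+T_x)+\theta^{-2}f+H \label{star}
\end{equation}
on $\bigoplus_x|x\rangle\otimes\mathcal B_x$ simulates $H+f^2-g$ with error $O(\theta)$ through $|x\rangle\mapsto|x\rangle|0\rangle$.
\end{lemma}

\begin{proof}
Fix $x$ and omit it. Put $e=E_0(D+T)$ and $s=\|\phi\|^2$. Since $\phi$ is orthogonal to $|0\rangle$, Eq.~(\ref{schur}) gives $e=-\langle\phi|B^{-1}|\phi\rangle=O(\theta^2)$, where $B=Q(D+T-e)Q\ge Q/2$. With $B_0=Q(D-e)Q$ we have
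\begin{equation}
B^{-1}=B_0^{-1}-B_0^{-1}TB_0^{-1}+B_0^{-1}TB^{-1}TB_0^{-1}.
\end{equation}
Here $B_0^{-1}\phi=\phi/(1-e)$. In the state $\phi$ the second term has zero expectation and the third has expectation $O(\theta^6)$. Hence
\begin{equation}
e=-\frac{s}{1-e}+O(\theta^6)=-s+s^2+O(\theta^6).
\end{equation}
The ground vector is proportional to $|0\rangle-B^{-1}\phi$, so it is within $O(\theta)$ of $|0\rangle$. The gap above it is at least $1/2$.

Write (\ref{star}) as $\theta^{-4}\bigoplus_x(D_x+T_x-e_x)+V$. Then $V=H+f^2-g+O(\theta^2)$. A first-order reduction has error $O(\theta^4)$, and replacing each ground vector by $|0\rangle$ costs $O(\theta)$.
\end{proof}

Introduce variables $y_0,\dots,y_n$ and a variable $z_{ij}$ for each pair $0\le i<j\le n$. Assign to them the integer charges
\begin{equation}
q_i=25n^3+3ni^2+i,\qquad q_{ij}=-q_i-q_j. \label{charges}
\end{equation}
A configuration is \emph{neutral} if its total charge $q=\sum q_iy_i+\sum q_{ij}z_{ij}$ vanishes. Let $\mathcal B_x$ be spanned by the neutral configurations $(y,z)$ that obey
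\begin{equation}
y_i\le x_i,\qquad 1\le i\le n. \label{block}
\end{equation}
Let $|0\rangle$ be the all-zero configuration. Let $S_{ij}$ change $(y_i,y_j,z_{ij})$ from $(0,0,0)$ to $(1,1,1)$ and annihilate the other values of this triple. With $J=1+\max|J_{ij}|$, define on $\mathcal B_x$
\begin{gather}
D_x=\sum z_{ij},\qquad T_x=-\sum\tau_{ij}(S_{ij}+S_{ij}^\dagger),\nonumber\\
\tau_{0j}=\theta\sqrt J,\qquad\tau_{ij}=\theta^2\sqrt{2J^2-J_{ij}}\quad(i\ge1).
\end{gather}

These operators satisfy the hypotheses of Lemma~\ref{l2}. The $q_i$ are positive, so $|0\rangle$ is the only neutral configuration with $D_x=0$. The operator $T_x$ changes $D_x$ by $\pm1$, which gives the first two conditions on $\phi_x$. Each configuration in $QT_x\phi_x$ comes from two disjoint pairs. At most one of them contains the index $0$, so its amplitude is $O(\theta^3)$. Finally,
\begin{equation}
f=J\sum_i x_i,\qquad g=\sum_{1\le i<j}(2J^2-J_{ij})x_ix_j,
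\end{equation}
so that $f^2-g=J^2\sum x_i+\sum J_{ij}x_ix_j$. The operator $H=H_I-f^2+g$ is therefore simple. By Lemma~\ref{l2}, $H_I$ is simulated by
\begin{equation}
H_1=H_s-\theta^{-4}\sum\tau_{ij}(S_{ij}+S_{ij}^\dagger)
\end{equation}
on the neutral configurations obeying (\ref{block}). Here $H_s$ is simple and flips only the $x_i$.

\subsection{Triple Flips from One Linear Equation}

The numbers $3ni^2+i$ form a Sidon set, in a variant of the construction of Ref.~\cite{et}. Indeed, the sum of two of them determines $i+j$ by reduction modulo $3n$, then $i^2+j^2$, and hence the pair $\{i,j\}$.

We claim that \emph{the only ways to flip one, two or three distinct variables among the $y$ and $z$ without changing $q$ are $S_{ij}$ and $S_{ij}^\dagger$.} In such a change the terms $3ni^2+i\le4n^3$ contribute at most $24n^3$ in absolute value. The multiples of $25n^3$ must therefore cancel separately. A variable $y$ contributes $\pm1$ such multiple, and a variable $z$ contributes $\pm2$. This leaves three cases: two $y$ flipped in opposite directions, two $z$ flipped in opposite directions, or two $y$ and one $z$ flipped in the same direction. The first two change $q$, because the charges are distinct. In the third, the Sidon property forces the indices to match.

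Number the variables $y,z$ in any order by $k=1,\dots,r$, and write $q_{(k)}$ and $X_{(k)}$ for their charges and flips. On the set of all configurations obeying (\ref{block}), put $Y=\sum_k u_kX_{(k)}$, with $u_k=1$ for the variables $y$ and $u_k=u_{ij}$ for $z_{ij}$. Define $P$ and $R$ as in Lemma~\ref{l1} for $H_0=q^2$. The claim gives $PYP=0$ and
\begin{gather}
PYRYP=\Phi P,\qquad\Phi=\frac1{q_0^2}+\sum_{i\ge1}\frac{x_i}{q_i^2}+\sum\frac{u_{ij}^2}{q_{ij}^2},\\
PYRYRYP=\sum\kappa_{ij}u_{ij}(S_{ij}+S_{ij}^\dagger)P,\qquad
\kappa_{ij}=\frac{2(q_i^2+q_j^2+q_{ij}^2)}{(q_iq_jq_{ij})^2}.
\end{gather}
The factor $x_i$ records whether $y_i$ is allowed to flip. The number $\kappa_{ij}$ is the sum over the six orders of the three flips, all of which are allowed when the initial and final configurations are.

Choose $u_{ij}=\theta^{-4}\tau_{ij}/\kappa_{ij}$ and set
\begin{equation}
H_2=\Delta q^2-\Delta^{2/3}Y+\Delta^{1/3}\Phi+H_s .
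\end{equation}
Apply (\ref{third}) with $V=H_2-\Delta q^2+K$. Since $\Phi$ and $H_s$ commute with $P$, the three terms of the effective operator are
\begin{equation}
\Delta^{1/3}\Phi+H_s+PKP,\qquad-\Delta^{1/3}\Phi+O(\Delta^{-1/3}),\qquad-PYRYRYP+O(\Delta^{-1/3}).
\end{equation}
The right-hand side of (\ref{third}) is also $O(\Delta^{-1/3})$. Thus $H_2$ simulates $H_1$ with this error, through the inclusion map. The only term of $H_2$ that is not simple is $\Delta q^2$.

\subsection{The Linear Equation from a Moving Violated Clause}

Define the literal $w_k$ to be $y_i$ if the $k$th variable is $y_i$, and $1-z_{ij}$ if it is $z_{ij}$. The function $f=\sqrt\Delta\sum_k|q_{(k)}|w_k$ differs from $\sqrt\Delta\,q$ by a constant, so $H_2-f^2$ is simple.

Add a particle with states $|0\rangle,|1\rangle,\dots,|r\rangle$, and allow the state $|k\rangle$, $k\geq1$, only when $w_k=1$. We use Lemma~\ref{l2} again, with $(x,y,z)$ in the role of $x$, with $H=H_2-f^2$, and with a new parameter $\theta'$. On the allowed particle states take
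\begin{equation}
D=1-|0\rangle\langle0|,\qquad T=-\theta'\sum_k\bigl(\sqrt\Delta\,|q_{(k)}|\bigr)^{1/2}\bigl(|k\rangle\langle0|+|0\rangle\langle k|\bigr).
\end{equation}
Now $QT\phi=0$ and $\|\phi\|^2=\theta'^2f$, so the hypotheses hold with $g=0$. We obtain an operator $H_3$ that simulates $H_2$. It consists of a simple operator in $x,y,z$ and of a particle hopping on a star.

Next replace the center $|0\rangle$ by a path $|1'\rangle,\dots,|r'\rangle$, and attach the leaf $|k\rangle$ to $|k'\rangle$ with $\sqrt r$ times its former hopping amplitude. Add $\Theta$ times the graph Laplacian of the path. This Laplacian has gap at least $4/r^2$ above the uniform vector. A first-order reduction shows that the resulting operator $H_4$ simulates $H_3$ with error $O(1/\Theta)$, through $|0\rangle\mapsto r^{-1/2}\sum_k|k'\rangle$. The particle now moves on a comb with $2r$ vertices.

To describe the particle by a formula, put a variable on each edge of the comb: $c_k$ between $k'$ and $(k+1)'$, and $\ell_k$ between $k'$ and $k$. Put a clause on each vertex:
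\begin{equation}
(\bar c_{k-1}\vee c_k\vee\ell_k)\ \text{ at }k',\qquad(\bar\ell_k)\ \text{ at }k. \label{comb}
\end{equation}
The literals $\bar c_0$ and $c_r$ are omitted.

Each of the $2r-1$ variables satisfies exactly one of its two clauses, so at least one of the $2r$ clauses is violated. For each vertex, exactly one assignment violates that clause alone. Indeed, root the comb at the vertex; induction from the leaves shows that every edge must satisfy its endpoint farther from the root. Two such assignments differ precisely on the path between their roots. Thus a single flip among these assignments is a hop of the particle. The indicator of position $k$ is $\ell_k$, and that of $k'$ is $c_{k-1}-c_k-\ell_k$, with $c_0=1$ and $c_r=0$. Every potential for the particle is therefore an affine function of the variables.

Let $\F_0$ consist of the clauses (\ref{comb}) at the vertices $k'$, the clauses $(\bar\ell_k\vee w_k)$, and the clauses $(\bar y_i\vee x_i)$ for $i\ge1$. This is a tree formula in which each variable occurs at most twice. The function
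\begin{equation}
H_0=C_{\F_0}+\sum_k\ell_k-1
\end{equation}
is a nonnegative integer, and it vanishes exactly on the configurations on which $H_4$ acts. We have seen that $H_4$ is the compression of a simple operator $V$ to this set. By a first-order reduction, $H_w=UH_0+V$ simulates $H_4$ with error $O(1/U)$.

Up to a constant, $H_w$ has the form (\ref{Hw}). All its flip amplitudes are independent of $U$ and are at least inverse polynomial. The composite isometry appends a fixed state, in which $y=z=0$ and the particle is spread uniformly over the path. To separate a prescribed set of the $x_i$ by an edge, number the corresponding $y_i$ first. This proves Proposition~\ref{p2}.

\subsection{Removing the Weights}

Fix $\Gamma>0$ and put $\eta=2/U$, with $U$ so large that all $\eta t_v\le\Gamma/2$. In $\eta H_w$ every clause has the required penalty $2$. It remains to produce the fields $\eta h_v$ and to lower the flip amplitudes from $\Gamma$ to $\eta t_v$. We couple each spin to many fast spins. This is the adiabatic renormalization of tunneling known from the spin-boson model \cite{leggett}. Many weak ancillas were used in place of strong couplings in Ref.~\cite{cn}.

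Attach $p_++p_-$ new variables $u$ to each variable $v$. Give each of them $d$ copies of the clause $(\bar u)$. Give $p_+$ of them the clause $(\bar v\vee\bar u)$, and the other $p_-$ the clause $(v\vee\bar u)$. For a fixed value of $v$, a new spin has the Hamiltonian $2mu-\Gamma X_u$, where $m=d+v$ or $m=d+1-v$. Its gap is at least $2d$. Its ground energy is $e_m=m-\sqrt{m^2+\Gamma^2}$, and its ground vector is $(\cos\vartheta_m,\sin\vartheta_m)$ with $\tan2\vartheta_m=\Gamma/m$. As $d\to\infty$,
\begin{equation}
\mu=e_{d+1}-e_d\sim\frac{\Gamma^2}{2d^2},\qquad\nu=-\ln\cos(\vartheta_d-\vartheta_{d+1})\sim\frac{\Gamma^2}{8d^4}.
\end{equation}
Compress to the states in which every new spin is in its ground state for the current value of $v$. The new spins then contribute $(p_+-p_-)\mu v$ plus a constant, and the flip amplitude of $v$ becomes $\Gamma e^{-(p_++p_-)\nu}$. Choose integers $p_\pm$ within $1$ of
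\begin{equation}
\frac12\left[\frac1\nu\ln\frac{\Gamma}{\eta t_v}\pm\frac{\eta h_v}{\mu}\right].
\end{equation}
They are positive for large $d$, since the logarithm is at least $\ln2$. They reproduce $\eta h_v$ and $\eta t_v$ up to $O(d^{-2})$.

Call the resulting formula $\F_1$. Subtract from the Hamiltonian of each new spin its $v$-dependent ground energy, and take the sum as the unperturbed operator. It has gap at least $2d$. Up to a constant, the rest of $H_{\F_1}(\Gamma)$ has norm bounded independently of $d$. By a first-order reduction, $\eta^{-1}H_{\F_1}(\Gamma)$ simulates $H_w$ with error $O(1/d)$. The isometry acts separately on each variable $v$.

It remains to pad the short clauses. Extend each of them to three literals with one or two fresh unnegated variables $p$, and let $N_p$ be the total number of these. Give each $p$ its own $s$ clauses $(\bar p\vee a\vee a')$, with fresh $a,a'$ in every clause. The result $\F_2$ is a 3-SAT tree formula without repeated clauses.

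A pair $a,a'$ has ground energy $-2\Gamma$ if $p=0$. If $p=1$, its ground energy is $-2\Gamma+\kappa$ with $\kappa=\kappa(\Gamma)>0$, because the uniform state violates the clause with positive probability. The penalty of a padded clause is at least that of the short clause minus $2\sum p$, summed over its padding variables. Also, $(\kappa s-2)p-\Gamma X_p\ge-\Gamma^2/(\kappa s-2)$ when $\kappa s>2$. Hence
\begin{equation}
H_{\F_2}\ge H_{\F_1}\otimes1-2\Gamma sN_p-\frac{N_p\Gamma^2}{\kappa s-2},\qquad
E_0(H_{\F_2})\le E_0(H_{\F_1})-2\Gamma sN_p. \label{pad}
\end{equation}
The second inequality comes from the trial state with all $p=0$ and all pairs in the uniform state.

\begin{proof}[Proof of Theorem~\ref{t1}]
Membership in StoqMA follows from Ref.~\cite{bbt06}. For hardness, start from (\ref{HI}). By the constructions above, $\eta^{-1}E_0(H_{\F_2})$ equals $E_0(H_I)$ plus a computable constant, up to an error that we make smaller than a quarter of the promise gap. This gives a tree formula with polynomially many variables $N$, and thresholds separated by an inverse polynomial $\delta_0$. Take $m\ge(N/\delta_0)^{1/\alpha}$ disjoint copies. Energies add, and the separation becomes $m\delta_0\ge(mN)^{1-\alpha}$.
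\end{proof}

\subsection{Bond Dimension}

Highly entangled ground states are known for specially designed chains \cite{gh,irani}. The simulation above produces them in the model (\ref{H}).

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $H_I$ consist of $k$ independent pairs, each with the Hamiltonian $-\hat\sigma^z_1\hat\sigma^z_2-\hat\sigma^x_1-\hat\sigma^x_2$. A pair has eigenvalues $\pm\sqrt5,\pm1$, so the gap exceeds $1$. The larger squared Schmidt coefficient of its ground state is $\rho=1/2+1/\sqrt5<1$. Build $\F_1$ and $\F_2$ so that one edge separates the first members of the pairs from the second members.

Let $\eta^{-1}H_{\F_1}$ simulate $H_I$ through $W$ with error $1/12$, and let the error term in (\ref{pad}) be at most $\eta/12$. Let $\psi_0$ be the ground state of $H_I$ and $K$ the projector on $W\psi_0$. Then $E_0(H_I+W^\dagger KW)=E_0(H_I)+1$. Using (\ref{sim}) with this $K$ and with $K=0$, and then (\ref{pad}), we get
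\begin{equation}
H_{\F_2}-E_0(H_{\F_2})\ge\eta\left(\tfrac34-K\otimes1\right). \label{ent}
\end{equation}

The map $W$ appends a fixed state and then acts separately on the two sides of the edge. Therefore, for any state $\xi$ of the variables added in the padding, all squared Schmidt coefficients of $W\psi_0\otimes\xi$ are at most $\rho^k$. If a state $\phi$ has Schmidt rank at most $\chi$, then
\begin{equation}
\langle\phi|K\otimes1|\phi\rangle=\max_\xi|\langle W\psi_0\otimes\xi|\phi\rangle|^2\le\chi\rho^k.
\end{equation}
By (\ref{ent}), a state with $\chi\le\rho^{-k}/4$ has energy at least $E_0+\eta/2$. Both $N$ and $1/\eta$ are bounded by polynomials in $k$ whose degrees do not depend on $\Gamma$. Thus $\eta/2>k^{-C}\Gamma N$ for an absolute constant $C$ and all large $k$. Take $k=\lfloor\varepsilon^{-1/C}\rfloor$ and $c=1/(2C)$.
\end{proof}

\section{\label{sec:small}Small $\Gamma$ Limit}

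In $A_\F$ all clauses are hard constraints and all flips have amplitude one, so the fast spins of the last section are not available. We instead slow everything down, using long chains of implications. A chain $g_L\to g_{L-1}\to\dots\to g_1$, where $g\to g'$ is the clause $(\bar g\vee g')$, has as its solution graph a path with $L+1$ vertices. We again start from $H_w$.

\emph{Diagonal terms.} Each diagonal term of $H_w$ receives its own chain, which we call a \emph{probe}. The probe is \emph{blocked} if the variables of $\F_0$ force its end variable $g=g_L$ to be $0$. We attach probes in three ways:
\begin{equation}
\begin{array}{l|l|l}
\text{term}&\text{clauses}&\text{indicator of blocking}\\ \hline
\text{field}&(\bar g\vee l_1)&1-l_1\\
(l_1\vee l_2)&(\bar g\vee l_1\vee l_2)&(1-l_1)(1-l_2)\\
(l_1\vee l_2\vee l_3)&(\bar g\vee l_1\vee l_2),\ (\bar g\vee\bar l_3)&(1-l_1)(1-l_2)(1-l_3)+l_3
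\end{array}
\end{equation}
Here the $l_i$ are literals. The extra term $l_3$ is compensated by changing a field, and a field of either sign is obtained by the choice of $l_1$. Up to a constant, and after dropping negligible fields,
\begin{equation}
H_w=\sum_m\omega_m\beta_m-\sum_vt_vX_v. \label{Hw2}
\end{equation}
Here $\beta_m$ is the indicator that probe $m$ is blocked, $\omega_m>0$, and $\omega_m$ and $1/\omega_m$ are polynomially bounded.

A probe of length $L$ has top eigenvalue $2\cos\frac{\pi}{L+2}$ when free and $2\cos\frac\pi{L+1}$ when blocked. The difference is $2\pi^2L^{-3}(1+O(1/L))$, while the gap of the free path is of order $L^{-2}$. Expanding the blocked top eigenvector in the eigenvectors of the free path shows that the two positive top eigenvectors have overlap $1-O(1/L)$.

\emph{Flip amplitudes.} To each variable $v$ attach new variables obeying
\begin{equation}
u_{L-1}\to\dots\to u_1\to v,\quad a\to v,\qquad u'_{L-1}\to\dots\to u'_1\to\bar v,\quad a'\to\bar v. \label{heavy}
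\end{equation}
For each value of $v$ the solutions form a ladder, the product of a path with $L$ vertices and an edge. The variable $v$ can flip only when all the new variables vanish. The two ladders are therefore joined by one edge between corners, which we call the \emph{bridge}. The following lemma is proved in the Appendix.

\begin{lemma}\label{l3}
Let $B$ be the adjacency matrix of this graph, with $L$ large. There are an isometry $W$ from $\mathbb C^2$, a number $\bar\zeta$, and a number $\tilde t=c_0L^{-3}(1+O(1/L))$, with an absolute constant $c_0>0$, such that:
(i) $BW=W(\bar\zeta+\tilde tX)$, and the other eigenvalues of $B$ are at most $\bar\zeta-L^{-2}/2$;
(ii) for $v=0,1$, the vector $W|v\rangle$ is within $O(1/L)$ of a unit vector supported on ladder $v$;
(iii) the entries of $W|v\rangle$ at the two ends of the bridge are $O(L^{-3/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t2}]
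By (\ref{first}), $-\lambda(\F)$ is approximated by $E_0(\Delta C_\F-\sum X_v)$ with polynomial $\Delta$. This gives membership in StoqMA.

For hardness, let $L$ be a large parameter. Let $\F_3$ consist of the probes, with lengths $L_m=L(2\pi^2/\omega_m)^{1/3}$, and of the gadgets (\ref{heavy}), with lengths $L_v=L(c_0/t_v)^{1/3}$, all rounded to integers. The clauses of $\F_0$ are not kept. Each has been replaced by a tree, so $\F_3$ is acyclic. A variable of $\F_0$ occurs in four clauses (\ref{heavy}) and in at most three probes, once in each. Every other variable occurs at most three times.

Let $\lambda_m$ be the top eigenvalue of probe $m$, regarded as a function of the variables of $\F_0$, and let $\lambda_m^0$ be its free value. On the product of the solution spaces of the gadgets (\ref{heavy}) define
\begin{equation}
M=\sum_vB_v+\sum_m\lambda_m,\qquad\Lambda=\sum_v\bar\zeta_v+\sum_m\lambda_m^0 .
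\end{equation}
We can write
\begin{gather}
L^3(\Lambda-M)=L^3\sum_v(\bar\zeta_v-B_v)(1-W_vW_v^\dagger)+V,\\
V=L^3\sum_m(\lambda^0_m-\lambda_m)-L^3\sum_v\tilde t_vW_vXW_v^\dagger .
\end{gather}
By (i), the first sum has as its kernel the range of $W=\bigotimes_vW_v$, and its inverse gap is $O(1/L)$. The choice of lengths gives $\|V\|=O(1)$. Together with (ii) and (\ref{Hw2}), it also gives $W^\dagger VW=H_w+O(1/L)$. By (\ref{first}),
\begin{equation}
L^3\bigl(\Lambda-\lambda_{\max}(M)\bigr)=E_0(H_w)+O(1/L). \label{M}
\end{equation}
Moreover, some unit vector $\psi$ in the range of $W$ has $\langle\psi|M|\psi\rangle\ge\lambda_{\max}(M)-O(L^{-4})$.

We now compare $M$ with $A_{\F_3}$. The flips inside probe $m$ form an operator bounded above by $\lambda_m$. The remaining flips form a compression of $\sum_vB_v$. Hence $\lambda(\F_3)\le\lambda_{\max}(M)$.

Conversely, extend $\psi$ by putting each probe in its positive top eigenvector for the current values of the variables of $\F_0$. This state is supported on solutions of $\F_3$. Its expectation of $A_{\F_3}$ is $\langle\psi|M|\psi\rangle$, except that each crossing of a bridge is multiplied by the overlap of the probe states, which is $1-O(1/L)$. By (iii), $\psi$ has weight $O(L^{-3})$ at the ends of each bridge. The loss is therefore $O(L^{-4})$. With (\ref{M}) we obtain
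\begin{equation}
L^3\bigl(\Lambda-\lambda(\F_3)\bigr)=E_0(H_w)+O(1/L).
\end{equation}
The constant $\Lambda$ is a sum of eigenvalues of matrices of polynomial size. Since $\lambda$ is additive over disjoint copies, part (a) follows as in the proof of Theorem~\ref{t1}.

For part (b), pad $\F_3$ as in Sec.~\ref{sec:tree}, and call the result $\F_4$. Let $\F_3$ have $N_3$ variables. The block of $A_{\F_4}$ with all $p=0$ has top eigenvalue $\lambda(\F_3)+2sN_p$. When $p=1$, each of its $s$ pairs contributes at most $\sqrt2$ instead of $2$. The complementary block is therefore at most $N_3+N_p+2sN_p-(2-\sqrt2)s$. The off-diagonal block has norm at most $N_p$. For large $s$ it follows that
\begin{equation}
0\le\lambda(\F_4)-\lambda(\F_3)-2sN_p\le\frac{N_p^2}{(2-\sqrt2)s-N_3-N_p}.
\end{equation}
A polynomial $s$ makes this error negligible, and taking disjoint copies completes the proof.
\end{proof}

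\section{\label{sec:conclusion}Conclusion}

The growth of matrix sizes noticed in Ref.~\cite{ks} reflects a real obstruction. A polynomial-time refinement of the static approximation with error $N^{1-\alpha}$ on all acyclic formulas, at fixed $\Gamma$ or in the coefficient of $\Gamma$, would solve every problem in NP in polynomial time. For tensor networks on the incidence tree the limitation is unconditional, and Theorem~\ref{t3} and Proposition~\ref{p1} show that the logarithm of the required bond dimension is $\varepsilon^{-\Theta(1)}$. In this respect a transverse field is quite unlike a temperature, since the classical partition function of the same formulas takes a linear number of arithmetic operations.

These are worst-case results. Every fixed 3-SAT tree formula appears as a component of a large random formula, but large components of this kind are rare, and we make no claim that the disorder-averaged energy is hard to compute. We also do not bound the running time of the adiabatic algorithm.

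Several questions remain. Our formulas at fixed $\Gamma$ contain variables of polynomially large degree, and we do not know whether bounded degree suffices at a small fixed field. In Theorem~\ref{t2} we obtain bounded degree and clauses of exactly three variables separately, but not together. Finally, we have not optimized the exponent $c$, and it would be interesting to know whether the bond dimension $2^{O(1/\varepsilon)}$ of Proposition~\ref{p1} can be reduced.

\appendix
\section*{Appendix}

Here we prove Lemma~\ref{l3}. All constants are absolute. Let $A$ be the adjacency matrix of one ladder and $o$ its corner on the bridge. On vectors that are even or odd under the exchange of the ladders, $B$ acts as $A\pm|o\rangle\langle o|$.

The eigenvalues of $A$ are $2\cos\frac{j\pi}{L+1}\pm1$ for $1\le j\le L$. The corresponding eigenvectors have squared entry $r_j=\frac1{L+1}\sin^2\frac{j\pi}{L+1}$ at $o$. Let $\zeta_1$ be the top eigenvalue, and write
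\begin{equation}
G(\zeta)=\langle o|(\zeta-A)^{-1}|o\rangle=\frac{r_1}{\zeta-\zeta_1}+G_r(\zeta),\qquad r_1=\frac{\pi^2}{L^3}\bigl(1+O(1/L)\bigr).
\end{equation}
The interval $I=[\zeta_1-L^{-2},3]$ has length $O(L^{-2})$. Its distance from the $j$th eigenvalue of the upper band, $j\ge2$, is at least a constant times $j^2/L^2$. Its distance from the lower band is at least $1$. Since $r_j=O(j^2/L^3)$, we have $|G_r'|=O(L)$ on $I$.

The Green function at the end of a path satisfies $\gamma_L(\zeta)=1/(\zeta-\gamma_{L-1}(\zeta))$ with $\gamma_0=0$. Thus $\gamma_L(2)=L/(L+1)$, and $\gamma_L(4)$ tends geometrically to $2-\sqrt3$. Since $G(3)=\frac12[\gamma_L(2)+\gamma_L(4)]$ and $r_1/(3-\zeta_1)=O(1/L)$, we find
\begin{equation}
G_r(\zeta)=G_0+O(1/L)\ \text{ on }I,\qquad G_0=\frac{3-\sqrt3}2\in(0,1).
\end{equation}

The number $\zeta_1$ is not an eigenvalue of $A\pm|o\rangle\langle o|$, because it is a simple eigenvalue of $A$ and $r_1>0$. The eigenvalues that are at least $\zeta_1-L^{-2}$ are therefore the solutions of $G(\zeta)=\pm1$. On $[\zeta_1-L^{-2},\zeta_1)$ the function $G$ decreases from $G_0+O(1/L)$ to $-\infty$. On $(\zeta_1,\infty)$ it decreases from $+\infty$ to $0$, and $G(3)<1$. Each sign thus gives exactly one eigenvalue, which lies in $I$:
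\begin{equation}
\zeta_\pm=\zeta_1+\frac{r_1}{\pm1-G_0+O(1/L)} .
\end{equation}
Put $\bar\zeta=(\zeta_++\zeta_-)/2$ and $\tilde t=(\zeta_+-\zeta_-)/2$. Then $\tilde t$ has the stated form, with $c_0=\pi^2/(1-G_0^2)$.

The eigenvector $(\zeta_\pm-A)^{-1}|o\rangle$ has entry $\pm1$ at $o$. Its component along the top eigenvector $\phi$ of $A$ has squared norm $r_1/(\zeta_\pm-\zeta_1)^2=\Theta(L^3)$. The rest has squared norm $|G_r'(\zeta_\pm)|=O(L)$. After normalization and a choice of sign we obtain vectors $\phi_\pm=\phi+O(1/L)$ with $\phi_\pm(o)=O(L^{-3/2})$. Define $W$ by
\begin{equation}
\frac{|0\rangle\pm|1\rangle}{\sqrt2}\ \longmapsto\ \frac{(\phi_\pm,\pm\phi_\pm)}{\sqrt2}.
\end{equation}
Statements (i)--(iii) follow.

\end{document}
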